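# Non-degenerate Piecewise Linear Systems: Finite Termination Bounds from the Signs of Principal Minors

Claude

*Autonomous unpublished manuscript*

**Keywords:** piecewise linear systems, finite termination, linear complementarity problem, principal minors, subexponential algorithms

## Abstract

Yuan and Yan proved finite termination of a damped Newton method for piecewise linear systems (PLSs) with a non-degenerate matrix. Their theorem needs step sizes bounded away from zero and gives no operation count. We give a method that needs no assumption on its iterates and has explicit bounds for every non-degenerate rational matrix. It returns an exact solution or proves that the matrix is not semimonotone. For a bounded box it always returns a solution.

The bounds depend on the decision-tree rank $r$ of the sign pattern of the principal minors. In dimension $d$ and for input length $L$, the expected cost is $d^{O(r)}2^{O(\sqrt{d\log L})}L^{O(1)}$. For polynomial $L$ this is subexponential whenever $r=o(d/\log d)$, while $P$-matrices are the case $r=0$. A deterministic version extends polynomial solvability from matrices of small handicap to classes of infinite handicap. The decision tree is neither given nor verified: a parity argument extracts an error from every guess that fails to produce a solution.

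## 1 Introduction

Brugnano & Casulli (2008, 2009) studied *piecewise linear systems* of the form

$$\min\{0,x\}+T\max\{0,x\}=b \tag{1}$$

and their two-sided version

$$x+(T-I)\max\{l,\min\{u,x\}\}=b. \tag{2}$$

Here $T$ is a $d\times d$ matrix and $l\le u$. Yuan & Yan (2012) treated the case where $T$ is *non-degenerate*, meaning that no principal minor vanishes. Their main result is that the damped Newton method PLS-DN stops at an exact solution after finitely many steps.

That result relies on the hypothesis $\liminf t_k>0$ on the step sizes, made in their Theorem 2. Some qualification is unavoidable: for $d=1$, $T=-1$ and $b=1$, system (1) reads $-|x|=1$. In this paper we ask what can be guaranteed from the matrix alone, and at what cost. We treat (1) first and reduce (2) to it in Section 4.

### 1.1 Notation and Definitions

Let $\mathcal I=\{1,\dots,d\}$. A prime denotes transposition, $\|\cdot\|$ is the maximum norm, and the empty minor equals $1$. After clearing denominators we assume that the data are integers, of total encoding length $L\ge\max\{d,2\}$.

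For $J\subseteq\mathcal I$, let $P_J$ be the diagonal projector onto $J$ and put

$$H_J=I+(T-I)P_J,\qquad x_J(c)=H_J^{-1}c.$$

Then $\det H_J=\det T_{JJ}\ne0$. The point $x_J(b)$ is the result of a full Newton step from any point whose non-negative coordinates are those in $J$.

We call $J$ *feasible* for $c$ if $x_J(c)$ is non-negative on $J$ and non-positive elsewhere. The solutions of (1) are exactly the points $x_J(b)$ with $J$ feasible for $b$.

The matrix $T$ is *semimonotone* if every non-zero $y\ge0$ has an index with $y_i>0$ and $(Ty)_i\ge0$. This holds for non-negative matrices, copositive matrices and *$P$-matrices*, whose principal minors are all positive.

**Definition 1 (Faces).** A *face* is a family $\Phi=[A,B]=\{J:A\subseteq J\subseteq B\}$. Its *open indices* are those in $N=B\setminus A$, and its dimension is $|N|$. Each open index splits $\Phi$ into two opposite *facets*. A *conflict* in $\Phi$ consists of two members whose principal minors have opposite signs. A face without a conflict is *coherent*.

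Let $\mathcal F_\infty$ be the family of coherent faces. For $0\le\kappa<\infty$, let $\mathcal F_\kappa$ consist of the coherent faces of *handicap* at most $\kappa$. This means that

$$\sum_i z_i(Tz)_i+4\kappa\sum_i\max\{0,z_i(Tz)_i\}\ge0$$

whenever $(Tz)_A=0$ and $z_{\mathcal I\setminus B}=0$. Each of these families contains all faces of dimension zero and is closed under taking subfaces.

**Definition 2 (Rank).** Let $\mathcal F$ be one of these families. Its members have rank $0$. Any other face has rank at most $\rho$, where $\rho\ge1$, if some open index splits it into a facet of rank at most $\rho-1$ and a facet of rank at most $\rho$. We write $r_\kappa(T)$ for the rank of $[\emptyset,\mathcal I]$ relative to $\mathcal F_\kappa$, and $r(T)=r_\infty(T)$.

This is the decision-tree rank of Ehrenfeucht & Haussler (1989). It never exceeds $d$, and $r(T)=0$ exactly when $T$ is a $P$-matrix.

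### 1.2 Motivating Examples

**Few negative minors.** If $T$ has $m\ge1$ negative principal minors, then $r(T)\le1+\lfloor\log_2m\rfloor$. This follows by induction, since every split leaves at most half of them on one side. Their positions are arbitrary.

**Many negative minors.** Let $d\ge2$, $\sigma=(1,-1,\dots,-1)$, $\omega_1=2/3$, and $\omega_i=2^{1-i}$ for $i\ge2$. Put $T_{ij}=\delta_{ij}-\sigma_i\sigma_j\omega_j$. Then

$$\det T_{JJ}=1-\sum_{i\in J}\omega_i\ne0.$$

At least a quarter of these minors are negative, yet $r(T)=1$. Indeed, the sign is positive if $1\notin J$. Otherwise it is decided at the first disagreement between $J\setminus\{1\}$ and the binary digits of $1/3$.

This matrix is semimonotone, because Cauchy–Schwarz gives $\sum_i\omega_iy_i(Ty)_i\ge0$ for $y\ge0$. Both properties persist when it is joined to any $P$-matrix in a block triangular matrix.

### 1.3 Existing Finite Methods for PLSs

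Polynomial Newton counts are available under $M$-matrix and related assumptions (Brugnano & Casulli, 2008, 2009). For non-degenerate matrices, Fischer & Kanzow (1996) and Yuan & Yan (2012) prove conditional finite termination.

System (1) is equivalent to a linear complementarity problem (LCP). Complementary pivoting solves it for non-degenerate semimonotone matrices (Lemke, 1965; Eaves, 1971), but can take exponentially many steps (Murty, 1978).

For $P$-matrices, the unique sink algorithms of Szabó & Welzl (2001) use $O(1.61^d)$ linear solves, or a smaller exponential number with randomization. The subexponential methods of Kalai (1992) and Matoušek, Sharir & Welzl (1996) extend to *acyclic* unique sink orientations; see Hansen & Zwick (2026). Orientations arising from $P$-matrices can have cycles (Stickney & Watson, 1978).

Interior point methods are polynomial in the input length and the handicap (Kojima et al., 1991). E.-Nagy & Végh (2026) optimize the handicap over diagonal scalings. Ma, Végh & Vladu (2026) reduce the dependence on it to a square root. A single negative principal minor makes the handicap infinite under every positive diagonal scaling, so these bounds then give no information.

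### 1.4 Our Contribution

Our main result, Theorem 1, applies to every non-degenerate matrix. It finds a solution, or a certificate that $T$ is not semimonotone, within any of the following numbers of arithmetic operations.

| Parameter | Bound | Type |
|---|---|---|
| $r_\kappa=r_\kappa(T)$ | $d^{O(r_\kappa)}\sqrt{1+\kappa}\;L^{O(1)}$ | deterministic |
| $r=r(T)$ | $d^{O(r)}\,2^{O(\sqrt{d\log L})}L^{O(1)}$ | expected |
| $m$ negative principal minors | $(m+1)^2\,2^{O(\sqrt{d\log L})}L^{O(1)}$ | expected |

The first bound uses the algorithm of Ma, Végh & Vladu as a subroutine and extends its range. The other two are proved here in full. We know of no published subexponential bound for these classes.

Splitting a problem into tractable pieces is familiar from backdoor trees for satisfiability (Samer & Szeider, 2008). The obstacle here is that recognizing a coherent face is coNP-complete (Coxson, 1994). We therefore cannot check a proposed decomposition. We show instead that any decomposition either yields an answer or exposes one of its own errors.

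Section 2 collects background. Section 3 gives the method and its analysis, Section 4 gives applications, and Section 5 concludes.

## 2 Mathematical Background

### 2.1 The Complementarity Form

Fix a right-hand side $c$ and a face $\Phi=[A,B]$ with open set $N$. A *pair on $\Phi$* is a pair $(y,w)$ satisfying

$$w=Ty-c,\qquad w_A=0,\qquad y_{\mathcal I\setminus B}=0.$$

An index $j$ is *settled* if $y_j,w_j\ge0$ and $y_jw_j=0$. If $j$ is settled in both $(y,w)$ and $(\tilde y,\tilde w)$, then

$$(y_j-\tilde y_j)(w_j-\tilde w_j)\le0. \tag{3}$$

Each $J\in\Phi$ defines the pair $y=P_Jx_J(c)$, $w=y-x_J(c)$. We say that $J$ *solves* $(\Phi,c)$ if all open indices are settled in this pair. This property is unchanged when $c$ is multiplied by a positive number. A feasible set solves every face containing it.

Eliminating $y_A$ turns $(\Phi,c)$ into an LCP with matrix

$$M_\Phi=T_{NN}-T_{NA}T_{AA}^{-1}T_{AN}.$$

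Its principal minors are $\det T_{JJ}/\det T_{AA}$ for $J\in\Phi$. Thus $\Phi$ is coherent exactly when $M_\Phi$ is a $P$-matrix. In that case the LCP has a solution (Cottle, Pang & Stone, 1992, Theorem 3.3.7), and $A\cup\{j\in N:y_j>0\}$ solves $(\Phi,c)$.

The next lemma is a constructive form of the classical sign-reversal criterion for $P$-matrices.

**Lemma 1.** *Given two distinct pairs on $\Phi$ that satisfy (3) at every open index, a conflict in $\Phi$ can be found in polynomial time.*

See Appendix A.1 for the proof.

### 2.2 Preliminary

By Hadamard's inequality we can compute an integer $\Delta$, with $2\le\Delta\le2^{O(L)}$, that bounds all minors of $T$ in absolute value. The columns of $H_J$ are unit vectors or columns of $T$. By Cramer's rule, the entries of $\operatorname{adj}(H_J)$ and of $\operatorname{adj}(H_J)T$ are therefore integers of absolute value at most $\Delta$.

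Set

$$K=2d\Delta^2(\|b\|+1),\qquad v=(K^{d-1},\dots,K,1)',\qquad b(t)=b-tv. \tag{4}$$

Call $t$ *critical* if some coordinate of some $x_J(b(t))$ vanishes. Let $\Gamma=d\Delta K^d$.

**Lemma 2.** *No coordinate of any $x_J(v)$ is zero. Every critical value is a ratio of integers of absolute value at most $\Gamma$. For each $J$ and each $t>0$, at most one coordinate of $x_J(b(t))$ vanishes.*

See Appendix A.2 for the proof.

A *certificate* is a non-empty set $J$ that is feasible for $-v$. Its pair has $y\ge0$ with support $J$, and $(Ty)_J=-v_J<0$. Hence it proves that $T$ is not semimonotone.

## 3 PLS-FC: A Face-Covering PLSs Solver

Fix one of the families $\mathcal F$. A *face solver* takes a face $\Phi$ and an integer vector $c$ with entries of $O(dL)$ bits. It returns a set solving $(\Phi,c)$ or correctly reports that $\Phi\notin\mathcal F$. It may return a solution even when $\Phi\notin\mathcal F$.

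A *cover* of a face is a list of subfaces whose union is that face.

### 3.1 Testing and Repairing a Cover

**Proposition 1 (Parity test).** *Given a cover of $[\emptyset,\mathcal I]$ by $M$ faces, one can find a solution of (1), a certificate, or a face of the cover outside $\mathcal F$. This takes $O(MdL)$ calls to a face solver and $ML^{O(1)}$ further operations. If the solver accompanies its reports by conflicts, so does the test.*

*Proof.* Let $Q$ be the least power of two exceeding $\Gamma^2$. Put

$$t_s=\frac{2s+1}{2Q},\qquad 0\le s\le Q\Gamma.$$

By Lemma 2, no $t_s$ is critical, and at most one critical value lies between consecutive grid points. All positive critical values lie between $t_0$ and $t_{Q\Gamma}$.

To *evaluate* $s$, call the solver with right-hand side $b(t_s)$ on every face of the cover. Stop if it reports a face. Otherwise let $C_s$ be the set of returned sets that are feasible for $b(t_s)$. Each $s$ is evaluated at most once.

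*The endpoints.* A member of $C_0$ stays feasible as $t$ decreases to $0$, so it gives a solution of (1). A member of $C_{Q\Gamma}$ stays feasible as $t\to\infty$, so it is feasible for $-v$. If it is non-empty, it is a certificate. The empty set is feasible for $b(t_{Q\Gamma})<0$, and we add it to $C_{Q\Gamma}$.

Unless we have finished, $|C_0|=0$ and $|C_{Q\Gamma}|=1$. Bisection now finds an $s$ with $|C_s|+|C_{s+1}|$ odd, after $O(dL)$ evaluations.

*A matching.* Let

$$\Omega=\{(J,a):a\in\{s,s+1\},\ J\text{ is feasible for }b(t_a)\}.$$

If $J$ is feasible at both ends, match $(J,s)$ with $(J,s+1)$.

Suppose $J$ is feasible at only one end. Then exactly one coordinate $i$ of $x_J(b(t))$ changes sign, at the unique critical value $t^*$ in the interval. Let $\tilde J=J\triangle\{i\}$. The matrices $H_J$ and $H_{\tilde J}$ differ only in column $i$, so $x_{\tilde J}(b(t^*))=x_J(b(t^*))$.

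All coordinates of $x_{\tilde J}(b(t))$ other than $i$ therefore have the required sign throughout the interval. Coordinate $i$ changes sign at $t^*$, by Lemma 2. Thus $\tilde J$ is also feasible at exactly one end, and we match the two corresponding elements of $\Omega$. The rule is symmetric, so it defines a perfect matching in which mates are computable in polynomial time.

*The error.* We have collected an odd number of elements of $\Omega$. One of them has a mate $(J,a)$ with $J\notin C_a$. Choose a face $\Phi$ of the cover containing $J$, and let $J_1$ be the solver's answer for $(\Phi,b(t_a))$.

Both sets solve this problem, and $J_1\ne J$ because $J$ is feasible but was not collected. Since $t_a$ is not critical, their vectors $y$ have supports $J$ and $J_1$, so their pairs differ. Lemma 1 gives a conflict in $\Phi$. Hence $\Phi\notin\mathcal F$. ∎

The errors found by this test can be used as counterexamples in an online learning rule.

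**Proposition 2 (Repair).** *For every face $\Phi$ and integer $\rho\ge0$ there is a deterministic rule that maintains a cover of $\Phi$ by at most $(2d)^\rho$ faces. On a correct report that one of them lies outside $\mathcal F$, it updates the cover or gives up. It gives up after at most $(10d^3)^\rho$ reports, and it never gives up if $\Phi$ has rank at most $\rho$. An update costs $(2d)^\rho L^{O(1)}$ operations.*

The rule adapts the learning algorithms for decision lists and trees of Helmbold, Sloan & Warmuth (1990) and Simon (1995). Appendix A.3 contains a full proof.

**Algorithm 1: PLS-FC.** For $\rho=0,1,2,\dots$:

- **(S.1)** Start the rule of Proposition 2 on $[\emptyset,\mathcal I]$ with budget $\rho$.
- **(S.2)** Test the current cover by Proposition 1. If this gives a solution or a certificate, return it.
- **(S.3)** Report the face found to the rule. If the rule gives up, pass to the next $\rho$. Otherwise return to (S.2).

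### 3.2 A Face Solver for Arbitrary Signs

We need a solver for $\mathcal F_\infty$ whose time bound also holds on faces that are not coherent.

**Proposition 3.** *There is a randomized algorithm that, for any face $\Phi$ and any integer $c$ with entries of $O(dL)$ bits, returns a set solving $(\Phi,c)$ or a conflict in $\Phi$. Its expected cost is $2^{O(\sqrt{d\log L})}L^{O(1)}$.*

The algorithm fixes some indices at random and then releases them one at a time, in the spirit of the random-facet methods cited above. The role of acyclicity is played by the following relation, a continuous counterpart of the unique sink condition on two-dimensional faces.

Let $i\ne j$ be open in a face $\Theta$. A *witness for $i\to j$* is a pair on $\Theta$ in which all open indices except $i$ are settled and

$$y_i\ge0>w_i,\qquad y_j=w_j=0.$$

**Lemma 3.** *Witnesses for $i\to j$ and $j\to i$ yield a conflict in $\Theta$.*

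*Proof.* The two pairs differ in $w_i$. At index $i$, the second pair vanishes and the first has $y_iw_i\le0$, so (3) holds. The same argument applies at $j$. Every other open index is settled in both pairs. Apply Lemma 1. ∎

For a set $R$ of open indices, write $\Theta^R=\{J\in\Theta:J\cap R=\emptyset\}$.

**Lemma 4 (Release).** *Let $i$ be open in $\Theta$, let $2\le k\le\dim\Theta$, and let $J_0$ solve $(\Theta^{\{i\}},c)$. Assume access to a solver that returns solutions or conflicts. There is a procedure with one of three outcomes:*

1. *a set solving $(\Theta,c)$;*
2. *a conflict in $\Theta$;*
3. *failure, with witnesses for $i\to j$ for all but $k-2$ of the other open indices $j$.*

*It uses $L^{O(1)}$ operations and solver calls. The calls are on subfaces of dimension at most $\dim\Theta-k$, and the entries of their integer right-hand sides have $\log_2(\|c\|+1)+O(L)$ bits.*

See Appendix A.4 for the proof.

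Suppose that releases fail for $2k$ distinct indices of the same problem $(\Theta,c)$. Each of these indices has witnesses towards at least $k+1$ of the others. Since $2k(k+1)>\binom{2k}{2}$, two indices have witnesses in both directions. Thus **$2k$ such failures yield a conflict**.

**Algorithm 2: the face solver.** Let $\lambda=\lceil\log_2L\rceil$, and let $\Phi$ have open set $N$ of size $n$. If $n<64\lambda$, inspect all $2^n=L^{O(1)}$ members of $\Phi$. By Section 2.1, this gives a solution or a conflict.

Otherwise put

$$k=\lceil\sqrt{n\lambda}\rceil,\qquad \beta=\Big(1-\frac{2k}{n-k}\Big)^k,\qquad \varepsilon=\frac{\beta}{4k}.$$

Any conflict found below is returned at once. We use two subroutines, with fresh randomness in every call.

- **Descend$(R)$**, for $R\subseteq N$ with $|R|\le k$. If $|R|=k$, solve $(\Phi^R,c)$ recursively. Otherwise choose $i\in N\setminus R$ uniformly and run Trial$(R,i)$.
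- **Trial$(R,i)$.** Run Descend$(R\cup\{i\})$. If it fails, fail. If it returns a solution, release $i$ in $\Phi^R$ by Lemma 4, using recursive calls, and return the outcome. The trial is *blocked* if this last release fails.

Repeat the following round until it gives an answer.

- **(S.1)** Run Descend$(\emptyset)$, and return its solution if it finds one.
- **(S.2)** Choose $j\in\{0,\dots,k-1\}$ and then a $j$-subset $R\subseteq N$, both uniformly. For every $i\in N\setminus R$, run Trial$(R,i)$ independently $\lceil2k/\varepsilon\rceil$ times.
- **(S.3)** If $2k$ distinct indices had blocked trials, return the resulting conflict.

*Proof of Proposition 3.* All answers are correct. By induction on $n$, the recursive calls terminate almost surely. We show that a round succeeds with probability at least $\beta/(8k)$.

Let $a(R)$ be the probability that Descend$(R)$ gives a solution or a conflict. Let $\phi(R,i)$ be the probability that Trial$(R,i)$ is blocked. Then $a(R)=1$ for $|R|=k$, and otherwise

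$$a(R)=\frac1{n-|R|}\sum_{i\in N\setminus R}\big(a(R\cup\{i\})-\phi(R,i)\big). \tag{5}$$

Every summand is non-negative. Call the step $(R,i)$ *bad* if $\phi(R,i)\ge\varepsilon$. Call $R$ *heavy* if it has at least $2k$ bad steps, and let $h_j$ be the fraction of $j$-subsets that are heavy.

Build a random chain from $\emptyset$ by adding $k$ uniformly chosen new indices. Let $G$ be the probability that it has no bad step. Dropping the bad terms in (5) and iterating gives $a(\emptyset)\ge G-k\varepsilon$.

With probability at least $\beta$, the chain takes no bad step out of a non-heavy set. The probability that it meets a heavy set is at most $\sum_{j<k}h_j$. Hence $G\ge\beta-\sum_{j<k}h_j$, and

$$a(\emptyset)+\sum_{j<k}h_j\ge\frac{3\beta}{4}.$$

If $a(\emptyset)\ge\beta/2$, step (S.1) proves the claim. Otherwise the set chosen in (S.2) is heavy with probability at least $\beta/(4k)$. Fix $2k$ of its bad steps. Each is never blocked with probability at most $e^{-2k}\le1/(4k)$. So, with conditional probability at least $1/2$, the round produces a conflict. This proves the claim.

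It remains to count operations. For $n\ge64\lambda$ we have $2\le k\le n/7$ and $k^2\le4n\lambda$. Thus $2k/(n-k)\le7k/(3n)\le1/3$, and

$$\beta\ge e^{-7k^2/(2n)}\ge e^{-14\lambda}=L^{-O(1)}.$$

Every recursive call has dimension at most $n-k\le(\sqrt n-\sqrt\lambda/2)^2$. The recursion depth is therefore at most $2\sqrt{d/\lambda}$. By Lemma 4, all right-hand sides keep entries of $O(dL)$ bits.

Each invocation makes $L^{O(1)}$ operations and recursive calls in expectation, uniformly over its inputs. The total expected cost is

$$L^{O(1+\sqrt{d/\lambda})}=2^{O(\sqrt{d\log L})}L^{O(1)}.\qquad∎$$

### 3.3 Finite Termination

**Theorem 1.** *Let $T$ be any non-degenerate integer matrix and $b$ any integer vector. One can compute an exact solution of (1), or a certificate that $T$ is not semimonotone, within each of the following numbers of arithmetic operations:*

*(a) deterministically, for any prescribed $\kappa\ge0$,*
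$$(20d^4)^{r_\kappa(T)}\sqrt{1+\kappa}\;L^{O(1)};$$

*(b) in expectation,*
$$(20d^4)^{r(T)}\,2^{O(\sqrt{d\log L})}L^{O(1)};$$

*(c) in expectation, where $m$ is the number of negative principal minors,*
$$(m+1)^2\,2^{O(\sqrt{d\log L})}L^{O(1)}.$$

*The output is always correct, and neither the ranks nor $m$ need be known. If $T$ is semimonotone, the output is a solution.*

*Proof.* By Proposition 2, Algorithm 1 never passes beyond the budget equal to the rank. At budget $\rho$ it tests at most $(10d^3)^\rho$ covers, each of size at most $(2d)^\rho$. By Proposition 1, it therefore makes $O((20d^4)^\rho dL)$ solver calls at that budget. The sum over budgets is dominated by its last term. Proposition 3 now gives (b).

For (a), we use Theorem 1.2 of Ma, Végh & Vladu (2026). Consider a rational LCP of order $n$, length $L_1$ and finite handicap $\hat\kappa$. Their algorithm solves it, or concludes infeasibility, in time dominated by

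$$O\big(n^{9/8}\sqrt{1+\hat\kappa}\,(L_1+\log(2+\hat\kappa))\big)$$

linear solves and $O(\log(2+\hat\kappa))$ linear programs. Moreover $\hat\kappa\le2^{O(L_1)}$ (E.-Nagy & Végh, 2026, Theorem 1.2).

Our face problems have $L_1=L^{O(1)}$, so those in $\mathcal F_\kappa$ are solved in $\sqrt{1+\kappa}\,L^{O(1)}$ operations. Run the algorithm for that long and check its answer. If no solution results, report $\Phi\notin\mathcal F_\kappa$. This is a face solver, and (a) follows.

For (c), use Proposition 3 with a simpler repair rule. Maintain a partition, starting with the single face $[\emptyset,\mathcal I]$. An unsuccessful test gives a conflict in some part $\Phi$, and hence a set $J\in\Phi$ with $\det T_{JJ}<0$. Replace $\Phi$ by $\{J\}$ and, for each open $i$, the face of its members that first differ from $J$ at $i$.

A singleton has no conflict, so each negative minor is used at most once. There are at most $m+1$ tests, each on at most $1+md$ faces. ∎

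## 4 Applications

### 4.1 App-I: Two-Sided Systems

For finite integer bounds $l\le u$, define

$$\widehat T=\begin{pmatrix}T&I-T\\-I&I\end{pmatrix},\qquad \widehat b=\begin{pmatrix}b-Tl\\l-u\end{pmatrix}.$$

**Corollary 1.** *For every non-degenerate $T$, an exact solution of (2) can be found within the bounds of Theorem 1 for $(\widehat T,\widehat b)$. No semimonotonicity is required. If the sign of $\det T_{JJ}$ is determined by at most $h$ adaptive questions of the form "$i\in J$?", then $r(\widehat T)\le h$.*

*Proof.* Select indices $J_1$ from the first block and $J_2$ from the second. Eliminate the identity block on $J_2$. The Schur complement is $T_{J_1J_1}$ with its columns in $J_1\cap J_2$ replaced by unit vectors. The selected minor thus equals the principal minor of $T$ on $J_1\setminus J_2$. In particular, $\widehat T$ is non-degenerate.

Each question about $i$ becomes two splits, with outcomes $i\notin J_1$, $i\in J_1\cap J_2$ and $i\in J_1\setminus J_2$. If these three faces have rank at most $h-1$, their union has rank at most $h$. Induction gives the rank bound.

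Let $(p,q)$ be the vector $y$ of a solution pair for $(\widehat T,\widehat b)$. Complementarity in the second block gives $q=\max\{0,p-(u-l)\}$, so $p-q=\min\{p,u-l\}$. The first block gives $p=\max\{0,z\}$, where

$$z=(I-T)(p-q)+b-Tl.$$

Hence $x=z+l$ solves (2).

Finally, take the right-hand side $-v=-(v^{(1)},v^{(2)})$, with (4) formed for the enlarged system. The same computation gives $0\le p-q\le v^{(2)}$ and

$$z_i=\big((I-T)(p-q)-v^{(1)}\big)_i\le d\Delta K^{d-1}-K^d<0.$$

Thus $p=q=0$. No certificate exists, so the algorithm returns a solution. ∎

### 4.2 App-II: Indefinite Elitist Lasso Penalties

Yuan & Yan express the elitist Lasso proximity operator through (1) with $T=I+\gamma W$, where $\gamma>0$ and $W$ is non-negative and positive semidefinite. General pairwise exclusion penalties give a symmetric non-negative $W$ that may be indefinite. The matrix $T$ is then still semimonotone.

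**Corollary 2.** *If $T$ is symmetric, non-degenerate and semimonotone, an exact KKT point of $\min_{y\ge0}\frac12y'Ty-b'y$ can be found deterministically in $(20d^4)^{r(T)}L^{O(1)}$ operations.*

*Proof.* On a coherent face, $M_\Phi$ is a symmetric $P$-matrix and hence positive definite. Therefore $r_0(T)=r(T)$. Apply Theorem 1(a) and take $y=\max\{0,x\}$. ∎

## 5 Conclusion

Finite termination for non-degenerate PLSs can be made unconditional and quantitative, with a cost controlled by the sign pattern of the principal minors. The parity test lets a solver for coherent faces work on matrices with negative minors without knowing where those minors are.

The guarantees concern PLS-FC and rational data; they do not bound the iterations of PLS-DN itself. A certificate refutes semimonotonicity but does not show that the given system is unsolvable. For large rank the bounds do not improve on enumeration, and polynomial time for all $P$-matrices remains open.

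## Appendix

## A Technical Proofs

### A.1 Proof of Lemma 1

Let $z=y-\tilde y$. Then $z\ne0$ and $Tz=w-\tilde w$. By (3), for each open $j$ we can choose $\theta_j\in[0,1]$ with

$$(1-\theta_j)z_j+\theta_j(Tz)_j=0.$$

The same equation holds with $\theta_j=1$ on $A$ and $\theta_j=0$ outside $B$. Hence

$$g(\theta):=\det\big(I+\operatorname{diag}(\theta)(T-I)\big)=0.$$

The function $g$ is affine in each coordinate, and at the indicator vector of $J$ it equals $\det T_{JJ}\ne0$. Round the open coordinates to $0$ or $1$ one at a time, never increasing $g$. This gives a member of $\Phi$ with a negative minor. Rounding without decreasing $g$ gives one with a positive minor. ∎

### A.2 Proof of Lemma 2

A non-zero integer vector of norm at most $K-1$ is not orthogonal to $v$, because its leading term exceeds the sum of the others in absolute value.

Let $a_i$ be the rows of $\operatorname{adj}(H_J)$. They are linearly independent and have norm at most $\Delta\le K-1$, so $a_iv\ne0$. Coordinate $i$ of $x_J(b(t))$ vanishes exactly at $t=a_ib/a_iv$. Both numerator and denominator are bounded by $\Gamma$.

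Suppose two coordinates $i\ne j$ vanish at the same $t>0$. Then $a_ib\ne0$, and $(a_ib)a_j-(a_jb)a_i$ is a non-zero integer vector orthogonal to $v$. Its norm is at most $2d\Delta^2\|b\|\le K-1$, a contradiction. ∎

### A.3 Proof of Proposition 2

We first record two facts about rank.

*Rank does not increase on subfaces.* This is clear for members of $\mathcal F$. Otherwise take the split in Definition 2. A subface either lies in one of its facets or is split by the same index into subfaces of the two facets. Induction on the dimension applies in both cases.

*A face of small rank can be peeled.* Let $\Phi$ have dimension $n\ge1$ and rank at most $\rho$, where $\rho\ge1$. Then it is covered by distinct facets $E_1,\dots,E_p$, with $p\le n+1$, such that

$$E_a\setminus(E_1\cup\dots\cup E_{a-1})\quad\text{has rank at most }\rho-1\text{ for each }a. \tag{6}$$

To see this, repeatedly remove the lower-rank facet given by Definition 2 until the remainder belongs to $\mathcal F$. If $\Phi\in\mathcal F$ initially, remove any one facet. Each removed part is the intersection of the current remainder with a facet of $\Phi$. List these facets and append the opposite of the last one.

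*The rule.* If $\rho=0$ or $n=0$, use the cover $\{\Phi\}$ and give up at the first report. No report is possible when $n=0$.

Otherwise give each of the $2n$ facets $E$ a level $h(E)$, initially $1$, and put

$$D(E)=E\setminus\bigcup_{h(\tilde E)<h(E)}\tilde E.$$

Each $D(E)$ is a face or is empty. Together they cover $\Phi$: for any $J\in\Phi$, take a facet of least level containing it.

Run the rule with budget $\rho-1$ on every non-empty $D(E)$ and concatenate the covers. Pass each report to a subordinate rule that listed the reported face. When the rule for $D(E)$ gives up, increase $h(E)$ by one and restart all subordinate rules on the new sets. Give up when some level reaches $n+3$.

*Correctness.* Suppose $\Phi$ has rank at most $\rho$. We claim that $h(E_a)\le a$ holds throughout, for all $a$. If these inequalities hold and $h(E_a)=a$, then $D(E_a)$ lies in the face (6). By induction on $\rho$, its rule never gives up, so $h(E_a)$ cannot increase.

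Consequently, the facets of level at most $n+1$ always cover $\Phi$. A facet at level $n+2$ has empty $D(E)$ and is never promoted. The rule therefore never gives up.

*Cost.* For any $\Phi$, there are at most $2n(n+1)+1\le5d^2$ promotions. Each occurs after at most $2d(10d^3)^{\rho-1}$ further reports. This gives the bound $(10d^3)^\rho$. The bounds on cover size and update cost follow because there are at most $2d$ subordinate rules. ∎

### A.4 Proof of Lemma 4

If the pair of $J_0$ has $w_i\ge0$, then $J_0$ already solves $(\Theta,c)$. Assume $w_i<0$.

For $J\in\Theta^{\{i\}}$ and $\tau\ge0$, define a pair $\ell_J(\tau)$ on $\Theta$, for the right-hand side $c$, by

$$x=x_J(c-\tau Te_i),\qquad y=P_Jx+\tau e_i,\qquad w=P_Jx-x.$$

It is affine in $\tau$, has $y_i=\tau$, and satisfies $y_jw_j=0$ for $j\ne i$. By Cramer's rule, the slope of $w_i$ is

$$\det H_{J\cup\{i\}}/\det H_J\ne0. \tag{7}$$

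By Section 2.2, a zero of a non-constant coordinate of $\ell_J$ is a fraction with denominator at most $\Delta$ and absolute value less than $U=d\Delta\|c\|+1$. Distinct such zeros, even for different $J$, differ by at least $\Delta^{-2}$.

Call a pair *admissible* if $w_i\le0$ and all other open indices of $\Theta$ are settled. Maintain the set $S$ of indices $j$ for which a witness for $i\to j$ is known, starting from $S=\emptyset$. While $|S|\le\dim\Theta-k$, perform the following search.

*The search.* Let $\Psi=[J_0\setminus S,J_0\cup S]$, a subface of $\Theta^{\{i\}}$ of dimension $|S|$. To evaluate $\tau$, obtain a set $J$ solving $(\Psi,c-\tau Te_i)$ and form $\ell_J(\tau)$. All indices of $S$ are settled in this pair. Any conflict returned by the solver ends the procedure.

At $\tau=0$ use $J_0$, whose pair is admissible. If the pair at $\tau=U$ is admissible, then $w_i\le0$ beyond its zero. The slope (7) is then negative, so $J$ and $J\cup\{i\}$ form a conflict.

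Otherwise bisect on the grid of step $1/(2\Delta^2)$ in $[0,U]$. We obtain adjacent points $\tau^-<\tau^+$ and sets $J^-,J^+$ such that $\ell_{J^-}(\tau^-)$ is admissible and $\ell_{J^+}(\tau^+)$ is not.

*The outcome.* There is at most one point of $[\tau^-,\tau^+]$ at which a non-constant coordinate of either line vanishes. Call it $\tau^*$, taking $\tau^*=\tau^-$ if there is none. Any weak sign condition satisfied by a coordinate of $\ell_{J^\pm}$ at $\tau^\pm$ also holds at $\tau^*$.

Thus $\ell_{J^-}(\tau^*)$ is admissible, and $S$ is settled in both $\ell_{J^-}(\tau^*)$ and $\ell_{J^+}(\tau^*)$. At every open index outside $S$, the two pairs have the same $y$-coordinate or the same $w$-coordinate. Hence (3) holds at all open indices. If the pairs differ, Lemma 1 gives a conflict.

Suppose they coincide. If their common value has $w_i=0$, then $J^+\cup\{i\}$ solves $(\Theta,c)$.

Otherwise $w_i<0$ at $\tau^*$. Some admissibility inequality holds on $\ell_{J^+}$ at $\tau^*$ and fails at $\tau^+$. Its coordinate vanishes in the interval, and hence at $\tau^*$. This coordinate is not $w_i$, and its index $j$ is not in $S$. Of $y_j$ and $w_j$, the other one vanishes identically on $\ell_{J^+}$. So $y_j=w_j=0$ at $\tau^*$, and we have a witness for $i\to j$. Add $j$ to $S$.

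If the loop ends without a solution or conflict, then $|S|=\dim\Theta-k+1$, which is the third outcome. There are at most $d$ searches, each with $O(\log(U\Delta))$ calls. Their right-hand sides scale to the integer vectors $2\Delta^2(c-\tau Te_i)$, of norm at most $4d\Delta^4(\|c\|+1)$. ∎
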